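# Two Randomized Hadamard Transforms Suffice for Fast and Compact Uniform Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Indyk constructed a random linear map from $\mathbb R^n$ to $\mathbb R^m$, with $m=O(n/\varepsilon^2)$, that can be applied in near-linear time and reproduces the Gaussian average of a Lipschitz function up to $O(\varepsilon)$, uniformly over the unit ball. Their proof combines the Restricted Isometry Property of partial Fourier matrices, two layers of extractors, and generic chaining.

We give a short proof of their theorem with the same dimension and running time bounds. Our map repeats the input $O(1/\varepsilon)$ times, applies two randomized Hadamard transforms, and multiplies by a sparse Gaussian matrix. The main step is one lemma, used twice: a randomized Hadamard transform replaces the loss in an uncertainty principle by a power of its logarithm. The only external tools are Hoeffding's inequality, convex concentration for random signs, and symmetrization with contraction.

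## 1 Introduction

A Gaussian matrix with $m=O(n/\varepsilon^2)$ rows sends every vector of $\mathbb R^n$ to a vector whose coordinates resemble a Gaussian sample. The best-known consequence is that $\ell_2^n$ embeds into $\ell_1^m$ with distortion $1+\varepsilon$ [FLM77, Gor85]. Applying such a matrix takes quadratic time, which has motivated the search for structured substitutes. Cherapanamjeri and Nelson [CN22] obtained a uniform guarantee in near-linear time, with a polylogarithmic overhead in the dimension. Feng and Indyk removed that overhead.

**Theorem 1.1** ([FI, Theorem 4.1]). *Let $f:\mathbb R\to\mathbb R$ be Lipschitz, $n\ge1$ and $\varepsilon\in(0,1/2)$. There is a random matrix $\mathcal F\in\mathbb R^{m\times n}$ with $m=O(n/\varepsilon^2)$ such that, with constant probability,*

$$\sup_{\|x\|_2\le1}\Big|\frac1m\sum_{i=1}^m f((\mathcal Fx)_i)-\mathbb E_{g\sim\mathcal N(0,\|x\|_2^2)}f(g)\Big|=O(\varepsilon).$$

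*The product $\mathcal Fx$ takes time $O\big(\frac n\varepsilon\log\frac n\varepsilon+n\,\mathrm{poly}(\frac{\log\log n}{\varepsilon})\big)$.*

Their map has five stages: a partial Hadamard transform, an extractor that forms blocks as in [Ind07], a partial Hadamard transform in each block, a second extractor, and a Gaussian matrix in each sub-block. They ask whether a more straightforward map achieves the same dimension.

**Our results.** We prove Theorem 1.1 in full for the map

$$\mathcal F=P\,HD_2\,HD_1\,R .$$

Here $R$ repeats the input $O(1/\varepsilon)$ times, $H$ is the Hadamard matrix, $D_1,D_2$ are diagonal matrices of random signs, and $P$ has independent sparse Gaussian rows. This is essentially the fast Johnson–Lindenstrauss transform of Ailon and Chazelle [AC09], with a repeated input and one additional factor $HD$. Theorem 4.1 gives the precise statement.

| | Dimension | Time | Main results used without proof |
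|---|---|---|---|
| [FI] | $n/\varepsilon^2$ | $\frac n\varepsilon\log\frac n\varepsilon+n\,\mathrm{poly}(\frac{\log\log n}\varepsilon)$ | Restricted isometry [RV08]; extractors [Zuc97, Ind07]; generic chaining and majorizing measures [Tal21] |
| This paper | $n/\varepsilon^2$ | $\frac n\varepsilon\log\frac n\varepsilon+\frac n{\varepsilon^6}\log^4\frac{\log n}\varepsilon$ | The three textbook inequalities of Section 2 |

Table 1: The two proofs of Theorem 1.1. Constant factors are omitted.

### 1.1 Our techniques

We keep the outer plan of [FI]. First we map into dimension $N=\Theta(n/\varepsilon)$ by an isometry $L$ that satisfies an *uncertainty principle*: no set of $N/\lambda$ coordinates carries more than an $O(\varepsilon)$ fraction of $\|Lx\|_2^2$. Then we take independent Gaussian measurements whose variances are correct on average.

If each measurement reads $\lambda/\varepsilon^2$ random coordinates of $Lx$, a second moment calculation controls the variances, and the contraction principle gives uniformity over $x$. The difficulty is the cost $n\lambda/\varepsilon^4$. The restricted isometry bound gives $\lambda=\mathrm{poly}(\log n/\varepsilon)$, which is too large.

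Our main lemma says that passing from $L$ to $HDL$ replaces $\lambda$ by $O(\varepsilon^{-2}\log^4(\lambda/\varepsilon))$, with no increase in dimension. The repetition map $R$ trivially has $\lambda=N$. One round therefore gives $\lambda=\mathrm{poly}(\log n/\varepsilon)$, and a second gives $\lambda=\mathrm{poly}(\log\log n/\varepsilon)$. The first round takes the place of the restricted isometry theorem. The second takes the place of the extractors and the block structure.

The lemma is proved by a union bound over approximations of $Hu$, for sparse $u$, one magnitude level at a time. Approximating every coordinate would cost a factor $\log N$. But the hypothesis on $L$ already handles any $N/\lambda$ coordinates, so the approximation may fail on that many, and the cost drops to about $\log\lambda$.

**Related work.** Our level decomposition is adapted from the restricted isometry proof of Haviv and Regev [HR17, Section 3], which builds on Maurey's empirical method and is close to Bourgain's argument [Bou14]. They too allow exceptional coordinates and assign each coordinate to the first level at which it appears large. What we add is the use of an existing uncertainty principle to absorb the exceptions, with random signs in place of row sampling. This is what allows the argument to be iterated in a fixed dimension.

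Splitting a vector by magnitude to exploit random signs is familiar from [KW11]. Strengthening an uncertainty principle in rounds, by means of graphs, appears in [Ind07, GLR10]. Iterated randomized Hadamard transforms have been used to preserve Euclidean norms of finite sets [AL09], sparse vectors [AR14], subspaces [Yan26] and general sets [SX26]. Our use of symmetrization and contraction is standard; see [PV14] for Gaussian rows and $f(t)=|t|$.

## 2 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, and $e_i$ for the standard basis vectors. The vector $y_S$ agrees with $y$ on $S$ and is zero elsewhere. For real $s>0$, a vector is *$s$-sparse* if it has at most $s$ nonzero entries. A matrix $L$ is an *isometry* if $L^\top L=I$; in that case $\|L^\top y\|_2\le\|y\|_2$ for all $y$. *Random signs* are independent and uniform in $\{-1,1\}$. The symbol $\log$ denotes the binary logarithm. Time is measured in arithmetic operations.

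**Fact 2.1.** *For $N$ a power of two, the normalized Hadamard matrix $H\in\mathbb R^{N\times N}$ is symmetric and orthogonal, has entries $\pm1/\sqrt N$, and can be applied in time $O(N\log N)$.*

**Lemma 2.2** (Hoeffding; [BLM13, Theorem 2.8]). *If $X$ is the average of $M$ independent random variables with values in $[-\beta,\beta]$, then for $t>0$,*
$$\mathbb P[|X-\mathbb EX|>t]\le2e^{-Mt^2/(2\beta^2)}.$$

**Lemma 2.3** (Convex concentration; [BLM13, Theorem 6.10], rescaled to $[-1,1]$). *If $\varphi:\mathbb R^d\to\mathbb R$ is convex and $\beta$-Lipschitz in the Euclidean norm, and $\xi$ is a vector of random signs, then for $t>0$,*
$$\mathbb P[\varphi(\xi)>\mathbb E\varphi(\xi)+t]\le e^{-t^2/(8\beta^2)}.$$

**Lemma 2.4** (Symmetrization and contraction; [LT91, Lemma 6.3 and Theorem 4.12]). *Let $a_1,\dots,a_m$ be independent integrable random vectors in $\mathbb R^n$, let $\xi_1,\dots,\xi_m$ be random signs independent of them, and let $f$ be $1$-Lipschitz. Then*

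$$\mathbb E\sup_{\|x\|_2\le1}\Big|\sum_{i=1}^m\big(f(\langle a_i,x\rangle)-\mathbb Ef(\langle a_i,x\rangle)\big)\Big|\le4\,\mathbb E\sup_{\|x\|_2\le1}\Big|\sum_{i=1}^m\xi_i\langle a_i,x\rangle\Big|=4\,\mathbb E\Big\|\sum_{i=1}^m\xi_ia_i\Big\|_2 .$$

Here one may assume $f(0)=0$, and each of the two cited results contributes a factor of $2$.

## 3 Uncertainty Principle

**Definition 3.1.** *For real $s,\delta>0$, an isometry $L\in\mathbb R^{N\times n}$ satisfies $\mathrm{UP}(s,\delta)$ if $\|(Lx)_S\|_2\le\delta\|x\|_2$ for all $x\in\mathbb R^n$ and all $S\subseteq[N]$ with $|S|\le s$.*

A matrix and its transpose have the same operator norm, so this is equivalent to

$$\|L^\top u\|_2\le\delta\|u\|_2\quad\text{for every $s$-sparse }u\in\mathbb R^N. \tag{1}$$

For $s<1$ the condition holds for every isometry.

**Lemma 3.2.** *There is an absolute constant $c\in(0,1/2)$ with the following property. Let $N$ be a power of two, and let $L\in\mathbb R^{N\times n}$ satisfy $\mathrm{UP}(s,\delta)$, where $1\le s\le N$ and $\delta\le1/2$. Put*

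$$\ell=\Big\lceil\log\frac N{\delta s}\Big\rceil,\qquad k=\frac{c\,\delta^4N}{\ell^4}.$$

*If $D$ is a diagonal matrix of random signs, then $HDL$ satisfies $\mathrm{UP}(k,20\delta)$ with probability at least $0.99$.*

*Proof.* The matrix $HDL$ is an isometry. By (1), we must bound $\|L^\top DHu\|_2$ for all $k$-sparse unit vectors $u$.

We first define a finite family of approximations to $Hu$, which does not depend on $D$. For $0\le j\le\ell$, set

$$\theta_j=2^{-j}\min\Big\{\frac2{\sqrt s},\sqrt{\frac kN}\Big\},\qquad M_j=\Big\lceil\frac{4\ell k}{N\delta^2\theta_j^2}\Big\rceil .$$

Since $2^{-\ell}\le\delta s/N$, we have $\theta_\ell\le2\delta/\sqrt N$. Let $Z_j$ be the set of all averages of $M_j$ vectors, with repetitions allowed, from the set $A=\{\pm\sqrt k\,He_i:i\in[N]\}$.

Consider a *tuple* $(z^1,\dots,z^\ell)\in Z_1\times\dots\times Z_\ell$. Assign each coordinate $i$ to the first level $j\in[\ell]$ with $\theta_j<|z^j_i|\le4\theta_j$, if there is one. Let $w^j$ be the restriction of $z^j$ to the coordinates assigned to level $j$, and let $w=w^1+\dots+w^\ell$. The vectors $w^j$ have disjoint supports. Moreover, $\|w^j\|_\infty\le4\theta_j$, and $w^j$ is determined by $z^1,\dots,z^j$.

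**Claim 3.3.** *For every $k$-sparse unit vector $u$, there are a tuple and a set $E\subseteq[N]$ with $|E|\le s$ such that*

$$\|(Hu-w)_E\|_2\le5,\qquad\|(Hu-w)_{[N]\setminus E}\|_2\le4\delta .$$

*Proof.* Let $v=Hu$, a unit vector. Since $\|u\|_1\le\sqrt k$, the vector $v$ is the mean of a probability distribution on $A$. Let $z^j$ be the average of $M_j$ independent samples from it. Vectors in $A$ have entries $\pm\sqrt{k/N}$, so by Lemma 2.2 each inequality

$$|z^j_i-v_i|\le\delta\theta_j \tag{2}$$

fails with probability at most $2e^{-2\ell}$. The expected number of coordinates $i$ at which (2) fails for some $j\in[\ell]$ is thus at most $2\ell e^{-2\ell}N\le2^{-\ell}N\le s/2$. Fix a tuple with at most $s/2$ such coordinates.

Let $E$ consist of these coordinates and those with $|v_i|>\theta_0$. Since $\|v\|_\infty\le\sqrt{k/N}$, the latter satisfy $|v_i|>2/\sqrt s$, so there are at most $s/4$ of them. Hence $|E|\le s$. As $\|w\|_\infty\le4\theta_1\le4/\sqrt s$, we get $\|(v-w)_E\|_2\le1+4$.

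For $i\notin E$ there are two cases.

- Suppose $|z_i^j|>\theta_j$ for some $j\in[\ell]$, and take the first such $j$. Then $|v_i|\le(1+\delta)\theta_{j-1}\le3\theta_j$. This follows from (2) at level $j-1$ if $j>1$, and from $|v_i|\le\theta_0$ if $j=1$. By (2) at level $j$, we get $|z_i^j|\le4\theta_j$ and $|v_i|\ge\theta_j/2$. So $i$ is assigned to level $j$, and $|v_i-w_i|\le\delta\theta_j\le2\delta|v_i|$.
- Otherwise $w_i=0$ and $|v_i|\le(1+\delta)\theta_\ell\le3\delta/\sqrt N$.

Summing squares gives $\|(v-w)_{[N]\setminus E}\|_2^2\le4\delta^2+9\delta^2\le(4\delta)^2$. $\square$

**Claim 3.4.** *With probability at least $0.99$, every tuple satisfies $\|L^\top Dw\|_2\le\delta\|w\|_2+\delta$.*

*Proof.* Let $\rho_j=\|L^\top D(w^1+\dots+w^j)\|_2$, with $\rho_0=0$. We show that with probability at least $0.99$, for all tuples and all $j\in[\ell]$,

$$\rho_j\le\sqrt{\rho_{j-1}^2+\delta^2\|w^j\|_2^2}+\frac\delta\ell . \tag{3}$$

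This suffices. The $w^j$ are orthogonal, and $\sqrt{(a+b)^2+d^2}\le\sqrt{a^2+d^2}+b$ for $b\ge0$. So (3) gives $\rho_j\le\delta\|w^1+\dots+w^j\|_2+j\delta/\ell$ by induction.

Fix $j$ and $z^1,\dots,z^j$. Condition on the signs of $D$ outside the support of $w^j$, which fixes $L^\top D(w^1+\dots+w^{j-1})$. Averaging over the remaining signs gives

$$\mathbb E\rho_j^2=\rho_{j-1}^2+\sum_i(w_i^j)^2\|L^\top e_i\|_2^2\le\rho_{j-1}^2+\delta^2\|w^j\|_2^2,$$

by (1) and $s\ge1$. As a function of these signs, $\rho_j$ is convex and has Lipschitz constant at most $\|w^j\|_\infty\le4\theta_j$. By Jensen's inequality and Lemma 2.3, (3) fails with probability at most $e^{-q_j/128}$, where

$$q_j:=\Big(\frac\delta{\ell\theta_j}\Big)^2\ge\frac{4^j\delta^2N}{\ell^2k}\ge\frac{4^j}c .$$

It remains to count the choices of $z^1,\dots,z^j$. The number rounded up in the definition of $M_j$ is at least $1$ and equals $4cq_j/\ell$. Therefore

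$$M_j\le\frac{8cq_j}\ell,\qquad\frac N{M_j}\le\frac Ns\cdot\frac Nk=\frac{N\ell^4}{cs\delta^4}\le\frac{2^{8\ell}}c .$$

An element of $Z_j$ is determined by a multiset of $M_j$ elements of $A$, so

$$\ln|Z_j|\le\ln\binom{2N+M_j}{M_j}\le M_j\ln\Big(e+\frac{2eN}{M_j}\Big)=O\Big(c\log\frac1c\Big)\,q_j ,$$

with an absolute implied constant. Since $q_j=4q_{j-1}$, a sufficiently small $c$ gives $|Z_1|\cdots|Z_j|\le e^{q_j/256}$. By the union bound, the total failure probability is at most

$$\sum_{j=1}^\ell e^{-q_j/256}\le\sum_{j\ge1}e^{-4^j/(256c)},$$

which is below $0.01$ for small $c$. $\square$

Suppose the event of Claim 3.4 holds. Given a $k$-sparse unit vector $u$, take $w$ and $E$ from Claim 3.3. Then $\|w\|_2\le1+5+4\delta\le8$. The vector $D(Hu-w)_E$ is $s$-sparse, so (1) applies to it. Hence

$$\|L^\top DHu\|_2\le\|L^\top Dw\|_2+\delta\|(Hu-w)_E\|_2+\|(Hu-w)_{[N]\setminus E}\|_2\le9\delta+5\delta+4\delta\le20\delta .$$

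This proves Lemma 3.2. $\square$

## 4 Concentration of Averages

For a matrix $\mathcal F\in\mathbb R^{m\times n}$ and $g\sim\mathcal N(0,1)$, write

$$\Delta_f(\mathcal F)=\sup_{\|x\|_2\le1}\Big|\frac1m\sum_{i=1}^mf((\mathcal Fx)_i)-\mathbb Ef(\|x\|_2\,g)\Big| .$$

The following statement implies Theorem 1.1 after rescaling $f$.

**Theorem 4.1.** *Let $n\ge1$ and $\varepsilon\in(0,1/2)$. Put $m=\lceil n/\varepsilon^2\rceil$ and $\Lambda=\log\log(4n)+\log(1/\varepsilon)$. There is a random matrix $\mathcal F\in\mathbb R^{m\times n}$ such that for each $1$-Lipschitz $f:\mathbb R\to\mathbb R$,*

$$\mathbb P[\Delta_f(\mathcal F)\le100\varepsilon]\ge0.9 .$$

*The product $\mathcal Fx$ takes time $O\big(\frac n\varepsilon\log\frac n\varepsilon+n\Lambda^4/\varepsilon^6\big)$.*

### 4.1 Construction

Let $r=\lceil400^2/\varepsilon\rceil$, and let $N=\Theta(n/\varepsilon)$ be the smallest power of two with $N\ge rn$. Let $K=\lceil C\Lambda^4/\varepsilon^4\rceil$, where $C$ is the absolute constant of Claim 4.2 below. We use the following matrices, with all random choices independent.

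- $R\in\mathbb R^{N\times n}$ is the isometry $Rx=r^{-1/2}(x,\dots,x,0,\dots,0)$, with $r$ copies of $x$.
- $D_1,D_2\in\mathbb R^{N\times N}$ are diagonal matrices of random signs.
- $P\in\mathbb R^{m\times N}$ has independent rows distributed as
$$p=\sqrt{\frac NK}\sum_{t=1}^Kg_t\,e_{I_t},$$
where the $g_t$ are standard Gaussians and the $I_t$ are uniform in $[N]$.

Define

$$L=HD_2HD_1R,\qquad\mathcal F=PL .$$

Applying $L$ takes time $O(N\log N)$ and applying $P$ takes time $O(mK)$. This is the running time stated in Theorem 4.1.

### 4.2 Analysis

**Flattening.** We first apply Lemma 3.2 twice.

**Claim 4.2.** *There is an absolute constant $C$ such that, with probability at least $0.98$, the matrix $L$ satisfies $\mathrm{UP}(k,\sqrt\varepsilon)$ for some $k>0$ with $N/k\le C\Lambda^4/\varepsilon^2$.*

*Proof.* Every coordinate of $Rx$ has magnitude at most $\|x\|_2/\sqrt r$, so $R$ satisfies $\mathrm{UP}(1,\sqrt\varepsilon/400)$. By Lemma 3.2, with probability at least $0.99$ the matrix $HD_1R$ satisfies $\mathrm{UP}(k_1,\sqrt\varepsilon/20)$, where $k_1\le N$ and

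$$N/k_1=O(\varepsilon^{-2}\log^4N),\qquad\text{so that}\qquad\log(N/k_1)=O(\Lambda). \tag{4}$$

If $k_1\ge1$, condition on such a $D_1$ and apply Lemma 3.2 again, with $s=k_1$ and $\delta=\sqrt\varepsilon/20$. Now $\ell=O(\Lambda)$ by (4), and the claim follows.

If $k_1<1$, then $N<N/k_1$. So (4) gives first $\log N=O(\Lambda)$ and then $N=O(\Lambda^4/\varepsilon^2)$. In this case take $k=1/2$, for which the uncertainty principle holds trivially. $\square$

**Sparse Gaussian measurements.** Next we turn an uncertainty principle into the uniform guarantee.

**Lemma 4.3.** *If a fixed isometry $L\in\mathbb R^{N\times n}$ satisfies $\mathrm{UP}(k,\delta)$ and $f$ is $1$-Lipschitz, then*

$$\mathbb E\,\Delta_f(PL)\le4\sqrt{\frac nm}+2\delta^2+\sqrt{\frac N{kK}} .$$

*Proof.* The rows $a_1,\dots,a_m$ of $PL$ are independent copies of $a=L^\top p$. Since $\mathbb E\,pp^\top=I$, we have $\mathbb E\|a\|_2^2=n$, and hence $\mathbb E\|\sum_i\xi_ia_i\|_2\le\sqrt{mn}$ for random signs $\xi_i$. Lemma 2.4 gives

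$$\mathbb E\sup_{\|x\|_2\le1}\Big|\frac1m\sum_{i=1}^mf(\langle a_i,x\rangle)-\mathbb Ef(\langle a,x\rangle)\Big|\le4\sqrt{\frac nm}. \tag{5}$$

It remains to compare $\mathbb Ef(\langle a,x\rangle)$ with $\mathbb Ef(\|x\|_2\,g)$ for each fixed $x$ in the unit ball. They agree at $x=0$. For $x\ne0$, let $y=Lx/\|x\|_2$, a unit vector. Given the indices $I_t$, the variable $\langle a,x\rangle$ is a centered Gaussian with variance $\sigma^2\|x\|_2^2$, where

$$\sigma^2=\frac NK\sum_{t=1}^Ky_{I_t}^2,\qquad\sigma\ge0,\qquad\mathbb E\sigma^2=1 .$$

So $\langle a,x\rangle$ is distributed as $\sigma\|x\|_2\,g$, with $g$ independent of $\sigma$. It follows that

$$\big|\mathbb Ef(\langle a,x\rangle)-\mathbb Ef(\|x\|_2\,g)\big|\le\mathbb E|\sigma-1|\cdot\mathbb E|g|\le\mathbb E|\sigma^2-1| . \tag{6}$$

The set $S=\{i:y_i^2>1/k\}$ has at most $k$ elements. Write $\sigma^2=X+Y$, where $X$ collects the terms with $I_t\in S$. Then $X\ge0$, and

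$$\mathbb EX=\|y_S\|_2^2\le\delta^2,\qquad\operatorname{Var}Y\le\frac NK\sum_{i\notin S}y_i^4\le\frac N{kK}.$$

Therefore

$$\mathbb E|\sigma^2-1|\le\mathbb E|X-\mathbb EX|+\mathbb E|Y-\mathbb EY|\le2\delta^2+\sqrt{\frac N{kK}} .$$

Together with (5) and (6), this proves the lemma. $\square$

*Proof of Theorem 4.1.* Condition on $D_1,D_2$ for which the conclusion of Claim 4.2 holds. Our choices of $m$ and $K$ give $n/m\le\varepsilon^2$ and $N/(kK)\le\varepsilon^2$. By Lemma 4.3,

$$\mathbb E\,\Delta_f(\mathcal F)\le4\varepsilon+2\varepsilon+\varepsilon=7\varepsilon .$$

By Markov's inequality, $\Delta_f(\mathcal F)>100\varepsilon$ with conditional probability at most $0.07$. The total failure probability is at most $0.02+0.07<0.1$. The running time was bounded in Section 4.1. $\square$

## 5 Application to $\ell_2$ to $\ell_1$ Embedding

As in [FI], the choice $f(t)=|t|$ gives a fast low-distortion embedding.

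**Corollary 5.1.** *Let $\mathcal F$ be the matrix of Theorem 4.1. With probability at least $0.9$, all $x\in\mathbb R^n$ satisfy*

$$(1-O(\varepsilon))\|x\|_2\le\frac{\sqrt{\pi/2}}m\,\|\mathcal Fx\|_1\le(1+O(\varepsilon))\|x\|_2 .$$

*Proof.* For unit vectors this follows from Theorem 4.1 and $\mathbb E|g|=\sqrt{2/\pi}$. The general case follows by homogeneity. $\square$

## References

- [AC09] Nir Ailon and Bernard Chazelle. The fast Johnson–Lindenstrauss transform and approximate nearest neighbors. *SIAM Journal on Computing*, 39(1):302–322, 2009.
- [AL09] Nir Ailon and Edo Liberty. Fast dimension reduction using Rademacher series on dual BCH codes. *Discrete & Computational Geometry*, 42(4):615–630, 2009.
- [AR14] Nir Ailon and Holger Rauhut. Fast and RIP-optimal transforms. *Discrete & Computational Geometry*, 2014. arXiv:1301.0878.
- [BLM13] Stéphane Boucheron, Gábor Lugosi, and Pascal Massart. *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
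- [Bou14] Jean Bourgain. An improved estimate in the restricted isometry problem. In *Geometric Aspects of Functional Analysis*. Springer, 2014.
- [CN22] Yeshwanth Cherapanamjeri and Jelani Nelson. Uniform approximations for randomized Hadamard transforms with applications. In *STOC*, pages 659–671, 2022.
- [FI] Ying Feng and Piotr Indyk. Fast and compact random mappings with uniform guarantees and applications.
- [FLM77] Tadeusz Figiel, Joram Lindenstrauss, and Vitali Milman. The dimension of almost spherical sections of convex bodies. *Acta Mathematica*, 139:53–94, 1977.
- [GLR10] Venkatesan Guruswami, James R. Lee, and Alexander Razborov. Almost Euclidean subspaces of $\ell_1^N$ via expander codes. *Combinatorica*, 2010. arXiv:0709.0887.
- [Gor85] Yehoram Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 50(4):265–289, 1985.
- [HR17] Ishay Haviv and Oded Regev. The restricted isometry property of subsampled Fourier matrices. In *Geometric Aspects of Functional Analysis*. Springer, 2017. arXiv:1507.01768.
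- [Ind07] Piotr Indyk. Uncertainty principles, extractors, and explicit embeddings of $\ell_2$ into $\ell_1$. In *STOC*, pages 615–620, 2007.
- [KW11] Felix Krahmer and Rachel Ward. New and improved Johnson–Lindenstrauss embeddings via the restricted isometry property. *SIAM Journal on Mathematical Analysis*, 43(3):1269–1281, 2011.
- [LT91] Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [PV14] Yaniv Plan and Roman Vershynin. Dimension reduction by random hyperplane tessellations. *Discrete & Computational Geometry*, 2014. arXiv:1111.4452.
- [RV08] Mark Rudelson and Roman Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61(8):1025–1045, 2008.
- [SX26] Mingxuan Sun and Zhiqiang Xu. Hadamard transforms for dimension reduction. arXiv:2610.25762, 2026.
- [Tal21] Michel Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, second edition, 2021.
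- [Yan26] Yuning Yang. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.
- [Zuc97] David Zuckerman. Randomness-optimal oblivious sampling. *Random Structures & Algorithms*, 11(4):345–367, 1997.
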